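# On the Rate of Quantization Goodness of Polar Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lyu, Ling and Bai showed that the normalized second moment $G$ of polar lattices tends to $\frac1{2\pi e}$. We bound how fast this can happen. In their $N$-dimensional construction, a bit is frozen when its Bhattacharyya parameter is at least $1-2^{-N^\beta}$, for a fixed $0<\beta<\frac12$. We prove that $2\pi eG-1\ge N^{-2/3}$ for large $N$, whereas the best lattices reach $O(\frac{\log N}{N})$. For $\beta\ge0.3$ the gap is at least $N^{-0.212}$, which rules out the rate $N^{-1/4.63}\log N$ for these $\beta$. Both bounds hold for every lattice with the same information sets, whatever basis or linear pre-transformation is used. For $\beta\ge0.421$ we determine the best exponent in this family: the smallest gap is $N^{-2(1-h_2(\beta))+o(1)}$, the square of the rate overhead.

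## I. Introduction

The quality of a lattice quantizer is measured by its normalized second moment (NSM) $G(\Lambda)$, or equivalently by the gap
$$g(\Lambda)\triangleq 2\pi e\,G(\Lambda)-1 .$$
In dimension $N$, the sphere bound gives $g=\Omega(\frac{\log N}{N})$. This order is attained [2], and a typical random lattice has an NSM within a factor $1+O(1/N)$ of that of the ball [3]. Such lattices have no known fast quantizer.

Polar lattices have one, namely successive cancellation (SC). Liu, Lyu, Ling and Bai [1] showed that the polar lattice $\Lambda_Q$ designed for lossy compression satisfies $g(\Lambda_Q)\to0$. They bound the gap by the rate overhead of the component codes. The rate they state is $O(N^{-1/\mu}\log N)$, where $\mu$ is the scaling exponent of polar codes, and they quote $\mu=4.63$ from [4]. Later work treats simultaneous goodness for coding and quantization [5], and polarization-adjusted convolutional (PAC) lattices [6].

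These results do not say whether the slow convergence belongs to the lattice or only to the SC analysis. The overhead itself is known to decay slowly [7], [8], but this does not bound the NSM from below. The NSM is defined through the nearest lattice point, and a nearest-point quantizer can spend surplus information bits on lowering the distortion. The converses for polar codes under optimal decoding in [9], [10] concern the error probability. We know of no earlier lower bound on $g(\Lambda_Q)$ beyond those valid for all lattices.

In this work we prove such a bound, together with an upper bound that matches it for large $\beta$. Let $\mathcal L_N$ be the family of all lattices with the information sets of $\Lambda_Q$. It contains $\Lambda_Q$ for every choice of basis, and its pre-transformed versions. With explicit exponents $\rho$ and $\alpha$ that depend on the threshold parameter $\beta$, we show that

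- every $\Lambda\in\mathcal L_N$ satisfies $N^{-\alpha-o(1)}\le g(\Lambda)\le N^{-\rho+o(1)}$;
- almost every $\Lambda\in\mathcal L_N$ satisfies $g(\Lambda)\le N^{-2\rho+o(1)}$;
- $\alpha<\frac23$ for all $\beta$, and $\alpha=2\rho$ for $\beta\ge0.421$.

Rounded values are listed below. The case $\beta=0$ covers thresholds such as $1-N^{-3}$.

| $\beta$ | 0 | 0.1 | 0.2 | 0.3 | 0.45 |
|---|---|---|---|---|---|
| $\rho$ | 0.2121 | 0.1660 | 0.1199 | 0.0739 | 0.0072 |
| $2\rho$ | 0.4243 | 0.3321 | 0.2399 | 0.1477 | 0.0145 |
| $\alpha$ | 0.6650 | 0.5137 | 0.3623 | 0.2110 | 0.0145 |

The obstruction is that the overhead is spread unevenly. The bits processed last carry more than their share, so they form a sublattice that is too dense for the volume of $\Lambda$. A transportation inequality converts this imbalance into a loss in the NSM.

Sect. II fixes the definitions and recalls the facts we need. Sect. III locates the rate overhead. Sect. IV gives the lower bound and Sect. V the improved upper bound. Sect. VI concludes, and the longer proofs are in the Appendix.

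*Notation:* $\log$ is the binary logarithm, $N=2^n$, and $h_2$ is the binary entropy function. Entropy $H$, differential entropy $h$ and divergence $\mathbb D$ are in bits. Asymptotic statements refer to $N\to\infty$ with $\sigma$ and $\beta$ fixed, and are uniform over $\mathcal L_N$.

## II. Preliminaries of Polar Lattices

### A. Polar Codes

For a binary-input memoryless symmetric channel (BMSC) $W$ with uniform input, let $H$, $Z$ and $P_e$ be its conditional entropy, Bhattacharyya parameter and error probability. One polarization step [11] produces $W^-$ and $W^+$. After $t$ steps there are $2^t$ *descendants of depth $t$*, which we order lexicographically with $-$ first. We use the following standard relations [8], [12]:
$$2P_e\le H\le Z,\qquad Z^2\le H\le h_2(P_e),\qquad 1-2P_e\le\sqrt{1-Z^2},\tag{1}$$
$$Z(W^+)=Z^2,\qquad Z\sqrt{2-Z^2}\le Z(W^-)\le2Z-Z^2,\tag{2}$$
$$P_e(W^+)\ge P_e^2,\qquad 1-2P_e(W^-)=(1-2P_e)^2,\tag{3}$$
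$$H(W^-)\le2H,\qquad H(W^+)\le2h_2(x)-h_2(2x(1-x))\ \text{ if }H=h_2(x).\tag{4}$$

We also need two published bounds on the speed of polarization. Put $\overline\mu=4.714$ and $\underline\mu=3.579$. Let $\mathcal M_\xi$ be the set of BMSCs with $\xi\le H\le1-\xi$.

**Lemma 1** ([13], [7], [8]). *For each $0<\xi<\frac12$ there is a constant $C$ such that the following hold for all $t\ge0$.*

*(a) Every BMSC has at most $C\,2^{t(1-1/\overline\mu)}$ descendants of depth $t$ in $\mathcal M_\xi$.*

*(b) If $W\in\mathcal M_\xi$, the sum of $H(1-H)$ over its descendants of depth $t$ is at least $C^{-1}2^{t(1-1/\underline\mu)}$.*

Part (a) is Markov's inequality applied to [13, Lem. 6], with the function constructed for [13, Thm. 2]. Part (b) is [7, Lem. 6], with the value of $\underline\mu$ obtained in [8].

For $\mu>2$, put $\beta_\mu=1-2^{1/\mu-1}$ and
$$\rho_\mu(x)=\begin{cases}\frac1\mu-x\log\frac{1-\beta_\mu}{\beta_\mu},&0\le x\le\beta_\mu,\\[2pt] 1-h_2(x),&\beta_\mu\le x\le\frac12.\end{cases}$$
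This is the moderate-deviations trade-off that Wang and Duursma [14] obtained for erasure channels. It is continuous and strictly decreasing. Moreover $\rho_{\underline\mu}\ge\rho_{\overline\mu}$, with equality from $\beta_{\overline\mu}\approx0.4208$ on.

### B. Lattices and Aliased Noise

All lattices have full rank. Let $U$ be uniform on the Voronoi region $\mathcal V(\Lambda)\subset\mathbb R^N$, whose volume is $V(\Lambda)$. Then $\sigma^2(\Lambda)=\frac1N\mathsf E\|U\|^2$ and $G(\Lambda)=\sigma^2(\Lambda)/V(\Lambda)^{2/N}$. We define $\sigma_0$ by
$$V(\Lambda)^{2/N}=2\pi e\sigma_0^2,\qquad\text{so that}\qquad g(\Lambda)=\sigma^2(\Lambda)/\sigma_0^2-1.\tag{5}$$

For a density $f$ and a lattice $L$, write $f_L(x)=\sum_{v\in L}f(x+v)$. For $X\sim\mathcal N(0,\tau^2I)$, define
$$H_L(\tau)=H(X\mid X\bmod L),\qquad S_L(\tau)=\tau^{-2}\,\mathsf E\big\|X-\mathsf E[X\mid X\bmod L]\big\|^2 .$$
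De Bruijn's identity on $\mathbb R^N/L$ gives $\frac{d}{d\log\tau}h(X\bmod L)=\tau^{-2}\mathsf E\|\mathsf E[X\mid X\bmod L]\|^2$. Subtracting this from $\frac{d}{d\log\tau}h(X)=N$ yields a form of the I-MMSE relation [15]:
$$\frac{dH_L(\tau)}{d\log\tau}=S_L(\tau).\tag{6}$$

A binary partition $M/M'$ and a noise $X$ define a BMSC [16]. The receiver sees the state $X\bmod M$. Given the state, the channel is binary symmetric. Its *crossover probability* $\nu\le\frac12$ is the conditional probability of the less likely value of $X\bmod M'$.

### C. Polar Lattices and Their Rate Profile

Fix $\sigma>0$, which is $\tilde\sigma_\Delta$ in [1]. Let $W_d$ be the $d\mathbb Z/2d\mathbb Z$ channel with noise $\mathcal N(0,\sigma^2)$. Following [1], we use the chain $2^{-q}\mathbb Z/\cdots/2^q\mathbb Z$ with $q=\lceil n/2\rceil$. Let $\mathbf g_1,\dots,\mathbf g_N$ be the rows of $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$.

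We number the bits in SC order. Bit $i\in\{1,\dots,N\}$ of level $\ell\in\{-q,\dots,q-1\}$ has index $j=(\ell+q)N+i$, so that $1\le j\le J\triangleq2qN$. Its channel is the $i$-th descendant of $W_{2^\ell}$ of depth $n$, with parameters $H_j$ and $Z_j$. The information set is
$$\mathcal I=\{j:Z_j<1-2^{-K}\},$$
and the frozen set $\mathcal F$ is its complement. Throughout the paper we assume
$$K\ge3n,\qquad \frac{\log K}{n}\to\beta\in[0,\tfrac12),\tag{7}$$
and we put $\rho=\rho_{\overline\mu}(\beta)$. The choice in [1] is $K=N^\beta$ with $\beta>0$.

Let $L_0=2^{-q}\mathbb Z^N$ and
$$L_j=2^\ell\{x\in\mathbb Z^N:\ x\bmod2\in\mathrm{span}(\mathbf g_{i+1},\dots,\mathbf g_N)\}.$$
Each partition $L_{j-1}/L_j$ is binary, and its channel is that of bit $j$.

**Definition 1.** The family $\mathcal L_N$ consists of the lattices $L_J\subseteq\Lambda\subseteq L_0$ such that $\Lambda\cap L_{j-1}\ne\Lambda\cap L_j$ exactly when $j\in\mathcal I$.

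Equivalently, each component code of $\Lambda$ has the prescribed information set, and its frozen bits are linear functions of earlier bits. Thus $\mathcal L_N$ contains $\Lambda_Q$ for every basis used in Construction D. It also contains the lattices obtained from the same sets with dynamic frozen bits [17] or a convolutional pre-transformation [6]. With $F_j=|\{k\in\mathcal F:k>j\}|$, every member satisfies
$$|L_j/(L_j\cap\Lambda)|=2^{F_j},\qquad V(\Lambda)=2^{F_0}V(L_0).\tag{8}$$
In particular, all members have the same $\sigma_0$.

## III. The Rate Overhead

### A. Splitting the Levels into Stages

Pair the coordinates $k$ and $k+N/2$. For $a\in\mathbb Z$, let
$$M_a=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]^a\mathbb Z^2,\qquad d_a=2^{a/2},\qquad z_a=e^{-d_a^2/(8\sigma^2)},$$
so that $z_{a+1}=z_a^2$. Let $\widetilde W_a$ be the Gaussian $M_a/M_{a+1}$ channel. Then $W_{2^\ell}^-=\widetilde W_{2\ell}$ and $W_{2^\ell}^+=\widetilde W_{2\ell+1}$. We call the two halves of level $\ell$ the *stages* $2\ell$ and $2\ell+1$. The bits of stage $a$ are the descendants of $\widetilde W_a$ of depth $n-1$.

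Let $D_B\subset\mathbb Z^B$ be the checkerboard lattice of vectors with even sum. The partition $M_a/M_{a+1}$ is isometric to $d_a\mathbb Z^2/d_aD_2$. Hence $\widetilde W_a=W_{d_a}^-$ for every $a$.

**Lemma 2.** *As $a\to\infty$, we have $Z(W_{d_a})\le3z_a$ and $P_e(W_{d_a})=\Omega(z_a/d_a)$. The crossover probability $\nu$ of $\widetilde W_a$ satisfies*
$$\Pr(\nu>\tfrac14)=O(z_a/d_a),\qquad\Pr(e^{-6}\le\nu\le\tfrac14)=\Omega(z_a/d_a).$$
*In particular, $\Omega(z_a/d_a)\le H(\widetilde W_a)\le6z_a$.*

*Proof:* See Appendix A. ∎

### B. Size of the Overhead

The *overhead* of a set $T$ of indices is $\mathcal E(T)=\sum_{j\in T\cap\mathcal I}H_j$. Write $\mathcal E_j=\mathcal E(\{j+1,\dots,J\})$, and let $\epsilon=\log(\sigma/\sigma_0)$ be the rate overhead per dimension.

By (1), a frozen bit has $1-H_j\le2^{1-K}$. Also, $H_{L_J}(\sigma)$ is exponentially small in $N$ by Lemma 2. The Gaussian density modulo $L_0$ is uniform up to an exponentially small relative error [1, Prop. 1]. The chain rule and (8) therefore give, uniformly in $j$,
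$$H_{L_j}(\sigma)-F_j=\mathcal E_j+o(1),\qquad N\epsilon=\mathcal E_0+o(1).\tag{9}$$

For a BMSC $W$, let $\mathcal E(W,m)$ be the sum of $H$ over those descendants of depth $m$ that have $Z<1-2^{-K}$.

**Lemma 3.** *(a) Uniformly over all BMSCs $W$ and all $m\le n$,*
$$\mathcal E(W,m)\le N^{1-\rho+o(1)}\big(2^mH(W)/N\big)^{2/3}.$$

*(b) Fix $2\beta<\kappa<1$. If $\frac18\le P_e(W)\le\frac14$ and $m=\kappa n+o(n)$, then*
$$\mathcal E(W,m)\ge N^{\kappa-\delta(\kappa)-o(1)},\qquad\text{where }\ \delta(\kappa)\triangleq\kappa\,\rho_{\underline\mu}(\beta/\kappa).$$

*Proof:* See Appendix B. ∎

Summing part (a) over the levels gives
$$|\epsilon|\le N^{-\rho+o(1)}.\tag{10}$$

The next lemma turns near-uniformity modulo $\Lambda$ into a bound on the second moment. For a random vector $X$ with a density, let $\Delta_X(\Lambda)=\log V(\Lambda)-h(X\bmod\Lambda)$. This is the divergence of $X\bmod\Lambda$ from the uniform law.

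**Lemma 4.** *There is an integer $\ell^*$ with $4^{\ell^*}=\Theta(n)$ such that every $\Lambda\in\mathcal L_N$ contains $2^{\ell^*}\mathbb Z^N$. Moreover, for every $X$,*
$$N\sigma^2(\Lambda)\le\mathsf E\|X\|^2+O\big(n\sqrt{N\Delta_X(\Lambda)}\big).$$

Taking $X$ Gaussian recovers the quantization goodness shown in [1], for the whole family.

**Proposition 1.** *Under (7), every $\Lambda\in\mathcal L_N$ has $g(\Lambda)\le N^{-\rho+o(1)}$.*

Lemma 4 and Proposition 1 are proved in Appendix C.

## IV. A Lower Bound on the Normalized Second Moment

We begin with an inequality for arbitrary lattices. It says that a good quantizer cannot meet another lattice in a sublattice of too small an index.

**Lemma 5.** *Let $\Lambda,L\subset\mathbb R^N$ be lattices with $L\cap\Lambda$ of finite index in $L$. Let $g=g(\Lambda)$, and let $\sigma_0$ be given by (5). Then*
$$\ln2\cdot\Big(H_L(\sigma_0)-\log|L/(L\cap\Lambda)|\Big)\le\frac{Ng}2+\sqrt{Ng\,S_L(\sigma_0)}.$$

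*Proof:* See Appendix D. ∎

**Remark 1.** The proof starts from the interpretation of the NSM as a divergence from the Gaussian law, due to Zamir and Feder [2]. It then uses Talagrand's inequality [18] to control the lower deviation of a convex function, a device familiar from [19], [20].

We apply Lemma 5 with a lattice $L_j$ that is isometric to a direct sum of scaled checkerboard lattices.

**Lemma 6.** *Fix $2\beta<\kappa<1$. For large $N$ there is an index $j$ such that*
$$\mathcal E_j\ge N^{\kappa-\delta(\kappa)-o(1)},\qquad S_{L_j}(\tau)\le N^{\kappa+o(1)}$$
*for all $\tau$ between $\sigma_0$ and $\sigma$.*

*Proof:* See Appendix E. ∎

The function $\delta$ is continuous and strictly increasing on $(2\beta,1]$. It tends to $0$ at the left end, and $\delta(1)\ge\rho$. Let $\kappa^*$ be the solution of $\delta(\kappa^*)=\rho$, and define
$$\alpha=2\rho+1-\kappa^* .$$

**Theorem 1.** *Under (7), every $\Lambda\in\mathcal L_N$, and in particular $\Lambda_Q$, satisfies*
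$$g(\Lambda)\ge N^{-\alpha-o(1)}.$$
*The exponent satisfies $\alpha<\frac23$ for all $\beta$, $\alpha<0.212$ for $\beta\ge0.3$, and $\alpha=2(1-h_2(\beta))$ for $\beta\ge0.421$.*

*Proof:* Fix $2\beta<\kappa<\kappa^*$, so that $\delta=\delta(\kappa)<\rho$. Take $j$ from Lemma 6. By (6), (9) and (10),
$$H_{L_j}(\sigma_0)-F_j\ge N^{\kappa-\delta-o(1)}-N^{\kappa-\rho+o(1)}-o(1)=N^{\kappa-\delta-o(1)}.$$
Let $Y$ be $\ln2$ times the left side. By (8) and Lemma 5,
$$Ng(\Lambda)\ge\min\Big\{Y,\ \frac{Y^2}{4S_{L_j}(\sigma_0)}\Big\}\ge N^{\kappa-2\delta-o(1)}.$$
Letting $\kappa\uparrow\kappa^*$ proves the bound. The values of $\alpha$ are computed in Appendix F. ∎

**Remark 2.** Since $g(\Lambda_Q)\to0$, the quantity $\log(2\pi eG(\Lambda_Q))$ has the same order as $g(\Lambda_Q)$. For a fixed $\beta\ge0.3$, the rate $O(N^{-1/\mu}\log N)$ in [1, Thm. 4] therefore fails for every $\mu\le4.714$. Remark 6 of [1] notes a trade-off between $\beta$ and $\mu$ in the analysis. Theorem 1 shows that a dependence on $\beta$ is a property of the lattices themselves.

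## V. Attaining the Square of the Overhead

The loss in Theorem 1 is quadratic in the overhead, while Proposition 1 allows a linear loss. We now show that a typical member of $\mathcal L_N$ has twice the exponent of Proposition 1.

The idea is to replace the Gaussian test noise by a noise with slightly lighter tails. Its entropy is lowered until almost no overhead is left. The late stages lose the largest fraction of their entropy, and the cost in second moment is of second order. Treating the depths of a tree differently in this way was suggested by Derrida's generalized random energy model [21].

**Lemma 7.** *Fix $0<\gamma<\rho$ and put $A=N^{-\rho+\gamma}$. Let $p$ be the density of $\mathcal N(0,\sigma^2I_2)$. For large $N$ there are a stage $b$ with $2^b=O(\log n)$ and a density $p'$ on $\mathbb R^2$ with $\frac12\le p'/p\le2$, such that the vector $X$ of $N/2$ independent pairs with density $p'$ has the following properties.*

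*(a) $X\bmod L_0$ has the same law as for Gaussian noise. For $a\le b$, the $M_a/M_{a+1}$ channel with noise $p'$ is degraded with respect to $\widetilde W_a$.*

*(b) $H(X\mid X\bmod L_j)\le F_j+O(NA^2)$ for every $j$ in a stage after $b$.*

*(c) For $\Lambda\in\mathcal L_N$, we have $h(X)=\log V(\Lambda)+nNA^2$ and $\mathsf E\|X\|^2\le N\sigma_0^2+O(nNA^2)$.*

*Proof:* See Appendix G. ∎

A soft-covering argument, in the style of channel resolvability [22], [23], shows that this noise has small divergence from uniform modulo a random member of $\mathcal L_N$.

**Theorem 2.** *Under (7), if $\Lambda$ is drawn uniformly from the finite set $\mathcal L_N$, then*
$$\mathsf E\,g(\Lambda)\le N^{-2\rho+o(1)}.$$
*Hence all but a vanishing fraction of $\mathcal L_N$ satisfy $g(\Lambda)\le N^{-2\rho+o(1)}$.*

*Proof:* See Appendix H. ∎

**Theorem 3.** *Assume (7) with $0.421\le\beta<\frac12$. Then $\epsilon=N^{-(1-h_2(\beta))+o(1)}$ and*
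$$\min_{\Lambda\in\mathcal L_N}g(\Lambda)=N^{-2(1-h_2(\beta))+o(1)}=\epsilon^{2+o(1)}.$$

*Proof:* Here $\delta(1)=\rho=1-h_2(\beta)$. The estimate of $\epsilon$ follows from (9), (10) and Lemma 6 with $\kappa\uparrow1$. The minimum is given by Theorems 1 and 2. ∎

**Remark 3.** For the threshold $1-N^{-3}$, Theorem 2 gives $g=O(N^{-0.424})$, compared with the exponent $1/4.63\approx0.216$ quoted in [1]. The theorem concerns the NSM of a randomly pre-transformed lattice. It does not supply a fast quantizer with this distortion.

## VI. Conclusion

The information sets of [1] keep a lattice polynomially far from the sphere bound, for every basis, linear pre-transformation and quantization algorithm. For $\beta\ge0.421$, the best exponent possible with these sets is exactly $2(1-h_2(\beta))$.

Two questions remain open. For smaller $\beta$, we only place the best exponent between $2\rho$ and $\alpha$, because the two exponents in Lemma 1 differ. For the particular lattice built on the basis $\mathbf g_1,\dots,\mathbf g_N$, we only place the exponent between $\rho$ and $\alpha$.

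## Appendix

### A. Proof of Lemma 2

Write $d=d_a$ and $z=z_a$, and let $f$ be the density of $\mathcal N(0,\sigma^2)$. Subadditivity of the square root gives $Z(W_d)\le\sum_{k\text{ odd}}z^{k^2}\le3z$.

Let $u\in[0,d/2]$ be the distance from the noise to $d\mathbb Z$, and put $t=d(d-2u)/(2\sigma^2)$. The log-likelihood ratio of $W_d$ is
$$\lambda=\ln\frac{f_{2d\mathbb Z}(u)}{f_{2d\mathbb Z}(d-u)}.$$
The numerator is $(1+o(1))f(u)$. The denominator lies between $f(d-u)$ and $(2+o(1))f(d-u)$. Hence $|\lambda-t|\le1$.

The crossover probability of $W_d$ is $\nu_1=1/(1+e^{|\lambda|})$. It exceeds $\frac18$ only if $t<3$, and it lies in $[e^{-6},\frac18]$ if $3\le t\le4$. On $[0,4]$, the density of $t$ is $2f_{d\mathbb Z}(u)\sigma^2/d=\Theta(z/d)$. Thus
$$\Pr(\nu_1>\tfrac18)=O(z/d),\qquad\Pr(e^{-6}\le\nu_1\le\tfrac18)=\Omega(z/d),$$
and $P_e(W_d)=\Omega(z/d)$.

For $W_d^-$ we have $\nu=\nu_1+\nu_2-2\nu_1\nu_2$, where $\nu_2$ is an independent copy of $\nu_1$. The two probability estimates follow from $\nu_1\le\nu\le\nu_1+\nu_2$. The entropy bounds then follow from (1) and (2). ∎

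### B. Proof of Lemma 3

*A weight function.* Fix $0<c<1$ and $\gamma>0$, and define $s>0$ by $2^c=1+2^{-s}$. For a BMSC $W$, put
$$y(W)=1+\log\frac1{1-Z(W)^2},\qquad w(W)=H(W)^c\,y(W)^{-s}\le1,$$
with $w=0$ if $Z=1$. By (2),
$$y(W^-)\ge2y(W)-1,\qquad y(W^+)\ge y(W)-1.\tag{11}$$

As $H(W)\to0$, we have $y(W)\to1$. Also, (4) gives $H(W^-)\le2H(W)$ and $H(W^+)=o(H(W))$. Hence $w(W^-)+w(W^+)\le(2^c+o(1))w(W)$. As $H(W)\to1$, we have $y(W)\to\infty$, and (11) gives the same inequality because $2^{-s}+1=2^c$. So there is $0<\xi<0.1$ such that
$$w(W^-)+w(W^+)\le2^{c+\gamma}w(W)\qquad\text{for all }W\notin\mathcal M_\xi.\tag{12}$$

Let $\Sigma_m(W)$ be the total weight of the descendants of depth $m$. Let $u_t$ be the number of descendants of depth $t$ in $\mathcal M_\xi$. For $W\in\mathcal M_\xi$, group the paths from $W$ by their last visit to $\mathcal M_\xi$. Then (12) gives
$$\Sigma_m(W)\le2\sum_{t=0}^mu_t\,2^{(c+\gamma)(m-t)}.\tag{13}$$

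*Part (a).* Take $c=\max\{1-1/\overline\mu,\,-\log(1-\beta)\}$. Then $\frac23<c<1$ and $c+\beta s=1-\rho$. By (1), $w$ is bounded below on $\mathcal M_\xi$. Lemma 1(a) and (13) therefore give
$$\Sigma_m(W)\le C(m+1)\,2^{(c+\gamma)m}\,w(W)\tag{14}$$
for $W\in\mathcal M_\xi$, with a constant $C\ge1$.

For an arbitrary $W$, stop each path at its first visit to $\mathcal M_\xi$, or at depth $m$. By (12), the sum of $2^{-(c+\gamma)\cdot\text{depth}}\,w$ over the stopped nodes is at most $w(W)$. Applying (14) at the stopped nodes in $\mathcal M_\xi$ extends it to all $W$.

A descendant with $Z<1-2^{-K}$ has $y\le K+1$, and so $H\le(K+1)^sw$. Consequently,
$$\mathcal E(W,m)\le N^{c+\beta s+\gamma+o(1)}\big(2^mH(W)/N\big)^c .$$
This proves (a), since $\gamma$ is arbitrary and $2^mH(W)\le N$.

*Part (b).* By (1), $W\in\mathcal M_{0.1}$. Suppose first that $\beta=0$. The descendants with $Z\ge1-2^{-K}$ contribute at most $N2^{1-K}=o(1)$ to the sum in Lemma 1(b). The claim follows.

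Now let $\beta>0$, and use the weight with $c=\gamma$ small. Put
$$\kappa'=\min\{\kappa,\ \beta/\beta_{\underline\mu}\}>2\beta,\qquad m_1=\lfloor(1-\kappa'/\kappa)m\rfloor .$$
By (1), $H(1-H)\le H2^{1-y}=O(w)$. So Lemma 1(b) and (13), applied at depth $m_1$, give some $t\le m_1$ with
$$u_t\ge2^{m_1(1-1/\underline\mu)}N^{-2\gamma-o(1)}.$$

Take one of these $u_t$ nodes $W'$. Its Bhattacharyya parameter is bounded away from $0$ and $1$. By (11), each minus step at least doubles $y-1$. Hence $t_0=O(\log n)$ minus steps lead to a node with $y\ge n+3$. All nodes below it, down to total depth $m$, have $y\ge3$ and thus $H\ge Z^2\ge\frac34$.

On the other hand, (2) shows that a path from $W'$ with $k$ minus steps ends with $1-Z\ge(1-Z(W'))^{2^k}$. This exceeds $2^{-K}$ for $k=\lfloor\log K\rfloor-C'$, where $C'$ is a suitable constant integer. Therefore $W'$ contributes at least
$$\frac34\binom{m-m_1-t_0}{k-t_0}=N^{\kappa'h_2(\beta/\kappa')-o(1)}$$
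to $\mathcal E(W,m)$. For both possible values of $\kappa'$,
$$(\kappa-\kappa')(1-1/\underline\mu)+\kappa'h_2(\beta/\kappa')=\kappa-\delta(\kappa).$$
Letting $\gamma\to0$ completes the proof. ∎

### C. Proofs of Lemma 4 and Proposition 1

Let $\ell^*$ be the least $\ell$ with $z_{2\ell}\le N^{-2}$, so that $4^{\ell^*}=\Theta(n)$. By Lemma 2 and (2), every bit of a level $\ell\ge\ell^*$ has $Z_j\le3/N$. None of these bits is frozen, so (8) gives $2^{\ell^*}\mathbb Z^N\subseteq\Lambda$.

It follows that $\phi(x)=\mathrm{dist}(x,\Lambda)^2$ changes by at most $4^{\ell^*-1}$ when one coordinate of $x$ changes. Let $x$ be uniform on $[0,2^{\ell^*})^N$, and hence uniform modulo $\Lambda$. By McDiarmid's inequality, $\phi(x)$ is sub-Gaussian with mean $N\sigma^2(\Lambda)$ and variance proxy $O(Nn^2)$. The Donsker–Varadhan formula on $\mathbb R^N/\Lambda$ then gives
$$N\sigma^2(\Lambda)-\mathsf E\phi(X)\le O\big(n\sqrt{N\Delta_X(\Lambda)}\big).$$
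Since $\phi(X)\le\|X\|^2$, Lemma 4 follows.

Now let $X\sim\mathcal N(0,\sigma^2I)$. For $j\in\mathcal F$ we have $(\Lambda+L_j)\cap L_{j-1}=L_j$. Therefore
$$H\big(X\bmod(\Lambda+L_j)\mid X\bmod(\Lambda+L_{j-1})\big)\ge H\big(X\bmod(\Lambda+L_j)\mid X\bmod L_{j-1}\big)=H_j .$$
Summing along the chain from $\Lambda+L_0=L_0$ to $\Lambda+L_J=\Lambda$ gives
$$\Delta_X(\Lambda)\le\sum_{j\in\mathcal F}(1-H_j)+o(1)=o(1).$$
Lemma 4 yields $g(\Lambda)\le2^{2\epsilon}-1+O(nN^{-1/2})$. Proposition 1 now follows from (10). ∎

### D. Proof of Lemma 5

Let $X\sim\mathcal N(0,\sigma_0^2I)$ have density $f$, and let $U$ be uniform on $\mathcal V(\Lambda)$. By (5), the divergence of $U$ from $X$ in nats is
$$-\ln V(\Lambda)-\mathsf E\ln f(U)=\frac{Ng}2.\tag{15}$$

Consider the convex function
$$\imath(x)=\ln\frac{f_L(x)}{f(x)}=\ln\sum_{v\in L}\exp\Big(-\frac{\|v\|^2+2\langle v,x\rangle}{2\sigma_0^2}\Big).$$
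We have $\mathsf E\,\imath(X)=\ln2\cdot H_L(\sigma_0)$. Also $\nabla\imath(X)=(X-\mathsf E[X\mid X\bmod L])/\sigma_0^2$, so $\mathsf E\|\nabla\imath(X)\|^2=S_L(\sigma_0)/\sigma_0^2$.

Talagrand's inequality [18] states that a law at divergence $D$ nats from $\mathcal N(0,\sigma_0^2I)$ can be coupled to it with mean squared distance at most $2\sigma_0^2D$. By (15), we may thus assume $\mathsf E\|X-U\|^2\le\sigma_0^2Ng$. Convexity and the Cauchy–Schwarz inequality give
$$\mathsf E\,\imath(X)-\mathsf E\,\imath(U)\le\mathsf E\langle\nabla\imath(X),X-U\rangle\le\sqrt{Ng\,S_L(\sigma_0)}.\tag{16}$$

When $v$ runs over one coset of $L\cap\Lambda$, the translates $\mathcal V(\Lambda)+v$ are disjoint up to null sets. Hence $\int_{\mathcal V(\Lambda)}f_L\le|L/(L\cap\Lambda)|$. By (15) and Jensen's inequality,
$$\mathsf E\,\imath(U)-\frac{Ng}2=\mathsf E\ln\big(V(\Lambda)f_L(U)\big)\le\ln|L/(L\cap\Lambda)|.$$
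Adding this to (16) proves the lemma. ∎

### E. Proof of Lemma 6

*Choice of the lattice.* Put $\omega=N^{\kappa-1}$. Let $a$ be the least integer with $4z_a^2\le\omega$, and write $z=z_a$ and $d=d_a$. Minimality gives $z=z_{a-1}^2>\omega/4$. Thus $d^2=\Theta(n)$, and stage $a$ belongs to the chain.

Let $B$ be the largest power of $2$ with $Bz^2\le\omega$ and $Bz\le\frac1{16}$. For large $N$,
$$4\le B\le N/4,\qquad\omega/128\le Bz^2\le\omega.\tag{17}$$

Let $j$ be the index of bit number $N/B$ of stage $a$. Setting the first $N/B$ bits of this stage to zero imposes $N/B$ parity checks, on disjoint groups of $B/2$ pairs. The label of a pair in $M_a/M_{a+1}$ is the parity of its two coordinates in $M_a\cong d\mathbb Z^2$. So $L_j$ is isometric to $(dD_B)^{N/B}$.

*The slope.* Consider one block $L=dD_B$, with Gaussian noise $X$ of density $f$ and variance $\tau^2$. Let $X'$ be a conditionally independent copy of $X$ given $X\bmod L$. The minimum mean squared error equals $\frac12\mathsf E\|X'-X\|^2$. For $v\in L\setminus\{0\}$,
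$$\Pr(X'-X=v)=\int\frac{f(x)f(x+v)}{f_L(x)}dx\le\frac12\int\sqrt{f(x)f(x+v)}\,dx=\frac12e^{-\|v\|^2/(8\tau^2)}.$$

Put $r=Be^{-d^2/(8\tau^2)}$. By (10), $r\le2Bz\le\frac18$ for $\tau$ between $\sigma_0$ and $\sigma$. Nonzero vectors of $D_B$ have squared norm $k\ge2$, and $kr^k\le2r^2$ for such $k$. Also $\sum_{v\in\mathbb Z^B}B^{-\|v\|^2}\le(1+3/B)^B\le e^3$. Hence
$$S_{L_j}(\tau)\le\frac NB\cdot\frac{d^2}{4\tau^2}\sum_{v\in D_B}\|v\|^2\Big(\frac rB\Big)^{\|v\|^2}=O(nNBz^2)=O(nN^\kappa).$$

*The overhead.* Let $W'$ be obtained from $W_d$ by $\log B-1$ minus steps. The $N/B$ bits that follow $j$ are the descendants of $W''=(W')^+$. By Lemma 2, (2) and (3), we have $Z(W')\le\frac32Bz$ and $P_e(W')=\Omega(Bz/d)$. So $x=P_e(W'')$ satisfies
$$\Omega(B^2z^2/n)\le x\le\tfrac98B^2z^2<\tfrac18 .$$

Apply minus steps to $W''$ until the error probability first reaches $\frac18$. Call the result $W$ and the number of steps $k$. By (3), $P_e(W)\le\frac14$ and $2^k=\Theta(1/x)$. By (17), the number of bits descending from $W$ is
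$$2^m=\frac NB\,2^{-k}=N^{\kappa+o(1)} .$$
Lemma 3(b) now gives $\mathcal E_j\ge\mathcal E(W,m)\ge N^{\kappa-\delta(\kappa)-o(1)}$. ∎

### F. The Exponent in Theorem 1

The linear parts of the two curves are
$$\rho_{\overline\mu}(x)=1/\overline\mu-\overline s\,x,\qquad\rho_{\underline\mu}(x)=1/\underline\mu-\underline s\,x,$$
with $\overline s\approx0.46093$ and $\underline s\approx0.62625$. The second is valid up to $\beta_{\underline\mu}\approx0.39315$.

For $\beta\le0.38$, the number $\kappa=\underline\mu/\overline\mu+\underline\mu(\underline s-\overline s)\beta$ satisfies $\beta/\kappa<\beta_{\underline\mu}$ and $\delta(\kappa)=\rho$. It therefore equals $\kappa^*$, and
$$\alpha\le0.6651-1.513\,\beta .$$
This is below $\frac23$, and it is at most $0.2112$ for $\beta\ge0.3$.

For $\beta\ge0.38$, we claim that $\kappa^*\ge0.9$. This is clear if $2\beta\ge0.9$. Otherwise $\beta_{\overline\mu}<\beta/0.9<\frac12$, so $\delta(0.9)=0.9\,\rho_{\overline\mu}(\beta/0.9)<\rho$. Since $\rho\le0.037$, we get $\alpha\le0.174$.

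For $\beta\ge0.421$, we have $\delta(1)=\rho=1-h_2(\beta)$. So $\kappa^*=1$ and $\alpha=2\rho$. ∎

### G. Proof of Lemma 7

*Construction.* Let $b$ be the least integer with $z_b\le n^{-10}$. Then $z_b>n^{-20}$ and $2^b=O(\log n)$. Call a stage $a>b$ *active* if $z_a\ge16A^2$, and *inactive* otherwise. Active stages have $d_a^2=O(n)$, so there are $O(\log n)$ of them. Stage $b+1$ is active.

Put $\theta_a=Az_a^{-1/2}\le\frac14$ for active $a$. Put $\theta_b=-\vartheta$, where $\vartheta\in[0,Az_b^{-1/2}]$ will be chosen below. All other $\theta_a$ are $0$.

A Gaussian pair can be generated by drawing its residue modulo $M_b$, and then its residues modulo $M_{b+1},M_{b+2},\dots$ in turn. At stage $a$, the less likely choice has probability $\nu$. Define $p'$ by replacing this probability with
$$\nu'=\begin{cases}(1-\theta_a)\nu,&\nu\le\frac14,\\ \nu,&\nu>\frac14.\end{cases}$$
Primes will mark quantities computed under $p'$. The stages before $b$ are unchanged. Stage $b$ has the same state law as before, and $\nu\le\nu'\le\frac12$ there. This gives (a).

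Stage $a$ multiplies the density by a factor within $1\pm|\theta_a|$. Moreover $\theta_a\ge n^5|\theta_{a-1}|$ for active $a$. Hence $\frac12\le p'/p\le2$, and the state density at an active stage changes by a factor $1+O(n^{-5}\theta_a)$. The chain rule and Lemma 2 give
$$\mathbb D(p'\|p)=\sum_aO(\theta_a^2z_a)=O(A^2\log n),\qquad\sum_{a\text{ inactive}}H(\widetilde W'_a)=O(A^2).\tag{18}$$

*Entropy reduction within a stage.* For a set $T$ of indices, write $H(T)=\sum_{j\in T}H_j$. We claim that every final segment $T$ of an active stage $a$ satisfies
$$H'(T)\le(1-\theta_a/n^2)H(T)+1.\tag{19}$$

Let a bit with prior $t\le\frac12$ pass through a binary symmetric channel with crossover probability $\nu$. With $t*\nu=t+\nu-2t\nu$, its conditional entropy is
$$\varphi(t,\nu)=h_2(t)+h_2(\nu)-h_2(t*\nu)\le h_2(\min\{t,\nu\})\le4n\min\{t,\nu\}+N^{-2}.$$
For $\nu\le\frac14$ we have $\partial_\nu\varphi\ge\log\frac{t*\nu}{\nu}\ge\log(1+\frac t{2\nu})$. Therefore
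$$\varphi(t,\nu)-\varphi(t,\nu')\ge\tfrac12\theta_a\min\{t,\nu\}\qquad\text{if }\nu\le\tfrac14.$$
The two probability estimates of Lemma 2 give $\mathsf E[\min\{t,\nu\};\nu\le\frac14]=\Omega(\mathsf E\min\{t,\nu\})$, uniformly in $t$. Hence
$$\mathsf E\varphi(t,\nu')\le(1-\Omega(\theta_a/n))\,\mathsf E\varphi(t,\nu)+N^{-2}.$$
Allowing for the change of the state density, we obtain for every $t$
$$\mathsf E'\varphi(t,\nu')\le(1-\theta_a/n^2)\,\mathsf E\varphi(t,\nu)+2N^{-2}.\tag{20}$$

Let $\mathbf C$ be uniform on the code of length $N/2$ spanned by the rows that correspond to $T$. Let $\mathbf Y$ and $\mathbf Y'$ be its outputs through $\widetilde W_a$ and $\widetilde W_a'$. Then $H(T)=H(\mathbf C|\mathbf Y)$ and $H'(T)=H(\mathbf C|\mathbf Y')$. Form $\mathbf Y''$ from $\mathbf Y$ by also revealing each bit $C_k$ independently with probability $\theta_a/n^2$.

Replace the coordinates of $\mathbf Y'$ by those of $\mathbf Y''$ one at a time. If $\mathbf O$ denotes the outputs at the coordinates other than $k$, then
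$$H(\mathbf C|Y'_k,\mathbf O)-H(\mathbf C|Y''_k,\mathbf O)=H(C_k|Y'_k,\mathbf O)-H(C_k|Y''_k,\mathbf O)\le2N^{-2},$$
by (20) applied conditionally on $\mathbf O$. So $H(\mathbf C|\mathbf Y')\le H(\mathbf C|\mathbf Y'')+1$. Given $\mathbf Y$, the revealed bits have expected entropy at least
$$\frac{\theta_a}{n^2}\sum_kH(C_k|C_1,\dots,C_{k-1},\mathbf Y)=\frac{\theta_a}{n^2}H(\mathbf C|\mathbf Y).$$
This proves (19).

*Part (b).* Split the indices after $j$ into their parts $T_a$ in the various stages. The first part is a final segment, and the others are whole stages. For active $a$, put $r_a=\theta_aH(T_a)/n^2$. By (19),
$$H'(T_a)\le|T_a\cap\mathcal F|+\mathcal E(T_a)-r_a+1.\tag{21}$$

Let $x=H(T_a)/N$. The set $T_a$ is a union of at most $n$ full subtrees. Also
$$x^{2/3}=(xz_a^{-1/2})^{2/3}z_a^{1/3}\le xz_a^{-1/2}+z_a .$$
So Lemma 3(a) gives
$$\mathcal E(T_a)\le N^{1-\rho+o(1)}x^{2/3}\le N^{-\gamma+o(1)}\big(n^2r_a+NAz_a\big).$$

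If $a+1$ is active, Lemma 2 and $z_{a+1}=z_a^2$ give $r_{a+1}\ge NAz_a/n^3$. In that case $\mathcal E(T_a)\le\frac12(r_a+r_{a+1})$. If $a+1$ is inactive, then $z_a<4A$, and $\mathcal E(T_a)\le\frac12r_a+O(NA^2)$. Thus the sum of $\mathcal E(T_a)-r_a$ over the active stages is at most $O(NA^2)$. Summing (21), and using (18) for the inactive stages, proves (b) for every $\vartheta$.

*Part (c).* The difference
$$h(p')-h(p)=\sum_{a\ge b}\big(H(\widetilde W'_a)-H(\widetilde W_a)\big)$$
is continuous in $\vartheta$. We estimate it at the two ends of the range.

Let $\vartheta=0$. By (20) and Lemma 2, stage $b+1$ loses at least $Az_b/n^3\ge An^{-23}$. By (18) and (20), the other stages together gain at most $O(A^2)$. So the difference is at most $-\frac12An^{-23}$.

Let $\vartheta=Az_b^{-1/2}$. By Lemma 2, stage $b$ gains $\Omega(\vartheta z_b/d_b)\ge Az_b^{1/2}/n$. An active stage loses $O(\theta_az_a)=O(Az_a^{1/2})$, because $h_2((1-\theta)\nu)\ge(1-\theta)h_2(\nu)$. An inactive stage loses at most $6z_a=O(Az_a^{1/2})$. These losses total $O(Az_b)=O(n^{-5}Az_b^{1/2})$. So the difference is at least $\frac12An^{-11}$.

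By (10), $|{-2\epsilon}+2nA^2|=o(An^{-23})$. We can therefore choose $\vartheta$ so that
$$h(p')-h(p)=-2\epsilon+2nA^2 .$$
This is the first claim of (c). For the second, the form of the Gaussian density and (18) give
$$\frac{\mathsf E\|X\|^2}{N\sigma^2}=1+\ln2\cdot\big(h(p')-h(p)+\mathbb D(p'\|p)\big)=1-2\epsilon\ln2+O(nA^2).$$
Finally, $\sigma^2(1-2\epsilon\ln2)\le\sigma^22^{-2\epsilon}=\sigma_0^2$. ∎

### H. Proof of Theorem 2

*The ensemble.* We first show that a uniform $\Lambda\in\mathcal L_N$ satisfies
$$\Pr(v\in\Lambda)\le2^{-F_j}\qquad\text{for }v\in L_{j-1}\setminus L_j.\tag{22}$$
The rows $\mathbf g_k$, read as integer vectors, form a basis of $\mathbb Z^N$. If $j$ is bit $i$ of level $\ell$, then $v=2^\ell\sum_ku_k\mathbf g_k$ with $u_1,\dots,u_{i-1}$ even and $u_i$ odd.

Consider the linear map that sends $\mathbf g_i$ to $\sum_ku_k\mathbf g_k$ and fixes the other rows. It has odd determinant, and it maps each of $L_0,\dots,L_J$ into itself. It therefore induces an automorphism of $L_0/L_J$ that permutes $\mathcal L_N$ and sends $2^\ell\mathbf g_i$ to $v$. So $\Pr(v\in\Lambda)$ is constant on $L_{j-1}\setminus L_j$. Every member of $\mathcal L_N$ meets this coset of $L_j$ in at most one coset of $L_j\cap\Lambda$. Together with (8), this gives (22).

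*Soft covering.* Take $X$ from Lemma 7, and let $f$ be its density. Put
$$R_j=V(\Lambda)\,2^{-F_j}f_{L_j}(X),\qquad0\le j\le J.$$
These variables do not depend on the choice of $\Lambda$. By (22), the average of $V(\Lambda)f_\Lambda(X)$ over $\Lambda$ is at most $R_J+2\sum_{j=1}^JR_{j-1}$. Since $\Delta_X(\Lambda)=\mathsf E_X\log(V(\Lambda)f_\Lambda(X))$, Jensen's inequality gives
$$\mathsf E_\Lambda\Delta_X(\Lambda)\le\log(2J+1)+\mathsf E_X\max_j\log^+R_j.\tag{23}$$

Let $j_1$ be the last index of stage $b$. Define $j^*>j_1$ by $L_{j^*}=2^{\ell^*}\mathbb Z^N$, with $\ell^*$ from Lemma 4. We bound the maximum in (23) over three ranges.

*The range $j\le j_1$.* By Lemma 7(a), $R_0=V(L_0)f_{L_0}(X)\le2$. Let $P_j=f_{L_j}(X)/f_{L_{j-1}}(X)$ be the posterior probability of the observed bit. The ratio $R_j/R_{j-1}$ equals $P_j\le1$ for $j\in\mathcal I$, and $2P_j$ for $j\in\mathcal F$.

Degradation passes to descendants, so a frozen bit in this range still has $Z\ge1-2^{-K}$. By (1), $\mathsf E|2P_j-1|\le2^{(1-K)/2}$ for such a bit. Hence
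$$\mathsf E\max_{j\le j_1}\log^+R_j\le1+O(J2^{-K/2})=O(1).$$

*The range $j_1<j\le j^*$.* By Lemma 7(b) and (c), and since $2\rho<0.43$,
$$\mathsf E\log R_j=\log V(\Lambda)-h(X)+H(X\mid X\bmod L_j)-F_j\le-NA^2\le-N^{0.57}.$$
The function $f_{L_j}$ is a sum of translates of $f_{L_{j^*}}$, which is a product of $N/2$ copies of $p'_{2^{\ell^*}\mathbb Z^2}$. The ratio between the largest and smallest values of this last function is $2^{O(n)}$, because $4^{\ell^*}=O(n)$ and $\frac12\le p'/p\le2$. So changing one pair changes $\log R_j$ by $O(n)$.

By McDiarmid's inequality, $\log R_j$ is sub-Gaussian with variance proxy $O(Nn^2)$. It follows that $\sum_{j_1<j\le j^*}\mathsf E\log^+R_j=o(1)$.

*The range $j>j^*$.* Here $F_j=F_{j^*}=0$, so $R_j\le R_{j^*}$.

Thus (23) gives $\mathsf E_\Lambda\Delta_X(\Lambda)=O(n)$. Lemma 4, Lemma 7(c) and the concavity of the square root yield
$$\mathsf E\,g(\Lambda)=O(nA^2)+O(n^{3/2}N^{-1/2})\le N^{-2\rho+2\gamma+o(1)}.$$
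Since $\gamma$ is arbitrary, the first statement follows. The second follows from Markov's inequality, because $g>0$. ∎
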